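# ReduNet Is a Universal Learner: Binary Classification by Forward Construction from Designed Affine Liftings

Claude

*Autonomous unpublished manuscript*

## Abstract

ReduNet is built in one forward pass from class covariances, with no initial weights and no back propagation. We study what this procedure can learn for two balanced classes of Boolean inputs.

For every learning algorithm given by a polynomial-size circuit, we design polynomially many data-independent affine liftings. The unmodified ReduNet, built on all lifted copies of the training set, returns exactly that algorithm's classifier on every input. We assume that the labels are consistent, that the algorithm errs on at most a tenth of each class, and that the class means differ in the first coordinate. One random bit per sample arranges the last condition with high probability.

After polynomial depth, the feature of every input converges exponentially fast to an isometric copy of that input in one of two orthogonal subspaces. If the algorithm fits the training set and the coding precision satisfies $\epsilon^2\le 1/2$, the rate reduction comes within any prescribed fraction of its global maximum. With only one random lifting per sample, we obtain similar guarantees for accurate correlational statistical query learners, provided that one known input bit is correlated with the label. The liftings are engineered and the polynomials are large.

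> "*It can do whatever we know how to order it to perform.*" (Ada Lovelace)

## 1 Introduction and Overview

### 1.1 Background and Motivation

Chan et al. (2021) derived a deep network from the principle of maximal coding rate reduction (MCR²) of Yu et al. (2020). Each layer of this *ReduNet* imitates one step of gradient ascent. The goal is a *linear discriminative representation* (LDR), in which the classes occupy orthogonal subspaces and keep their internal variability.

**Learning without back propagation.** The most ambitious suggestion of that work is that forward construction might replace back propagation. There are good reasons for doubt. The labels enter only through one covariance matrix per class. A layer is never revised. Each feature moves according to the network's own guess of its class, so mistakes tend to reinforce themselves.

**Two questions.** The proposal therefore depends on the following questions.

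1. *Power of forward construction:* Is there an efficiently learnable problem that ReduNet cannot learn?
2. *Quality of the representation:* When a problem is learnable, can the actual network, with its estimated memberships, reach a nearly optimal LDR that extends to unseen inputs?

We study both questions for two balanced classes of Boolean inputs. We allow ourselves to design the lifting that precedes the network, but require it to be affine and independent of the data. Under the conditions of Theorem 2, the answers are no and yes, respectively.

### 1.2 Related Work

**Theory of rate reduction.** Yu et al. (2020) describe the global maximizers of MCR² under rank constraints. Wang et al. (2024) show that the regularized objective has a benign landscape, and Wang et al. (2026) prove local linear convergence of first-order methods for it. These results treat the features as free variables and use the true labels at every step, so they do not define a map on test inputs. Variants such as ESS-ReduNet (2024) and that of Huang et al. (2026) modify the layers to counter membership errors and slow convergence. *We keep the original layers and control the feature of every input.*

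**Guarantees for deep and layerwise learning.** Wu et al. (2022) give closed-form layerwise weights that optimize a training objective. Buchanan et al. (2020), Daniely et al. (2024) and Daniely (2026) prove learning guarantees for particular structured problems, using gradient methods or convex programs. *Our hypothesis on the structure of the classes is that some efficient algorithm learns them.*

**Universality of gradient descent.** The closest work is that of Abbe and Sandon (2020) and Abbe et al. (2021). They show that gradient descent on a specially initialized network simulates arbitrary efficient learners. We take from them the goal of simulating a circuit and the idea of recovering samples from accurate averages. Their constructions place the program in the architecture and the initial weights. *ReduNet allows neither choice, so we must make the covariance dynamics generate the required weights.*

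### 1.3 A Constructive Approach to Universality

In the spectral domain, ReduNet moves energy between frequencies. A signal's membership estimate decides the direction of the movement. The difference between the two class spectra decides its speed.

We arrange for this difference to pulse at chosen frequencies and chosen depths. During a pulse, a signal writes its current membership estimate into its own spectrum. A later pulse reads the record back. This gives the wires and gates of a circuit, and the class covariances let the circuit average over the training set.

When the computation ends, an instability carries each signal into the subspace named by its output bit. Section 2 states the results, Section 3 introduces the two intermediate models, and the appendices give the proofs.

## 2 Universal Learning from Maximizing Rate Reduction

### 2.1 The Network in the Spectral Domain

Take $M$ unit-norm signals in $\mathbb R^T$, with $T$ odd and half of the signals in each class $j\in\{+,-\}$. We identify class names with $\pm1$. Let $Z$ contain all cyclic shifts of the signals, and let $Z^j$ contain those of class $j$. With $\alpha=1/(M\epsilon^2)$, the rate reduction is

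$$\Delta R=\tfrac12\log\det(I+\alpha ZZ^*)-\tfrac14\sum_j\log\det\big(I+2\alpha Z^j(Z^j)^*\big).$$

Write $\Delta R_{\max}$ for its maximum over all matrices with unit-norm columns and the same labels. A layer computes

$$E=\alpha(I+\alpha ZZ^*)^{-1},\qquad C^j=2\alpha\big(I+2\alpha Z^j(Z^j)^*\big)^{-1},$$

and applies the following map to training and test features alike:

$$z\mapsto \mathcal P_{\mathbb S^{T-1}}\Big[z+\eta\Big(Ez-\tfrac12\sum_j\widehat\pi^j(z)C^jz\Big)\Big],\qquad \widehat\pi^j(z)\propto\exp(-\lambda\|C^jz\|).$$

This is Algorithm 1 of Chan et al. (2021) applied to circulant families, that is, their shift-invariant ReduNet with one channel. At every layer we use

$$\beta=\frac{T}{2\epsilon^2},\qquad \eta=\frac1{2\alpha},\qquad \lambda=\frac{\beta^2}{\alpha}.$$

All our signals are orthogonal to the constant vector. A *frequency* $i$ is one of the $(T-1)/2$ planes spanned by a cosine and the matching sine, and $p_i(z)$ is the energy of $z$ in that plane. Let $s_i^j$ be $\beta$ times the average of $p_i$ over class $j$. Put

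$$s_i=\frac{s_i^++s_i^-}2,\qquad D_i=\frac{s_i^+-s_i^-}2,\qquad b(s)=\frac1{1+s}.$$

We call $g=\widehat\pi^+-\widehat\pi^-$ the *gate* of a signal.

**Proposition 1 (Spectral form).** *A layer multiplies the component at frequency $i$ by the positive number $1+\mu_i/2$ and then normalizes, where*

$$\mu_i=b(s_i)-\tfrac{1+g}2\,b(s_i^+)-\tfrac{1-g}2\,b(s_i^-).\tag{1}$$

*With $\gamma_i=b(s_i^-)^2-b(s_i^+)^2$ and $\Gamma=\sum_i\gamma_ip_i(z)$, the gate satisfies*

$$|g-\operatorname{sign}\Gamma|\le2\exp(-\beta^2|\Gamma|).\tag{2}$$

*Moreover,*

$$\Delta R=\sum_i\Big[\log(1+s_i)-\tfrac12\log(1+s_i^+)-\tfrac12\log(1+s_i^-)\Big].\tag{3}$$

*Proof.* The average of $zz^*$ over all shifts acts on frequency $i$ as the scalar $p_i/2$. Hence $E$ and $C^j/2$ act there as $\alpha b(s_i)$ and $\alpha b(s_i^j)$. This gives (1) and (3).

Put $n_j=(\sum_ip_ib(s_i^j)^2)^{1/2}\le1$. Then $g=\tanh\big(\beta^2\Gamma/(n_++n_-)\big)$, which gives (2). All shifts of a signal have the same gate, so the circulant structure persists. ∎

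### 2.2 Properties of the Forward-Constructed Network

A *lifting* is a list of affine maps $\phi_1,\dots,\phi_V$ from $\{\pm1\}^d$ into $\mathbb S^{T-1}$, called *views*. Repetitions are allowed. A test input enters through $\phi_1$, and $z_L(x)$ is its feature after $L$ layers.

Each lifting below comes with a depth $L_0$ and two linear isometries $U^\pm:\mathbb R^d\to\mathbb R^T$. Their ranges lie in two orthogonal shift-invariant subspaces.

Fix $\epsilon^2\le1/2$ and $0<\delta\le1/10$. We say that the network *realizes* a classifier $f$ *with defect* $\mathrm{err}$ if the following hold for every $L\ge L_0$ and every $x\in\{\pm1\}^d$.

- *Exact classification:* $\widehat\pi^{f(x)}(z_L(x))\ge1-\delta$, where $\widehat\pi$ belongs to the next layer.
- *Discriminative and lossless features:* $\big\|z_L(x)-U^{f(x)}x/\sqrt d\,\big\|\le\delta\exp(-L/L_0)$.
- *Nearly maximal rate reduction:* the training features after $L$ layers satisfy $\Delta R\ge(1-\delta-11\,\mathrm{err}/\epsilon^2)\,\Delta R_{\max}$.

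A training set $\mathcal X=\{(x^k,y^k)\}_{k=1}^m$ is *consistent* if no input occurs with both labels. Put $N=\frac1m\sum_ky^kx^k_1$. A *learner* $\mathcal A$ is a Boolean circuit that receives a training set in lexicographic order and a query $x$, and returns a label.

**Theorem 2 (Universality).** *For every learner $\mathcal A$ there is a lifting, independent of the data, with $T,V,L_0$ polynomial in $|\mathcal A|,d,m,1/\epsilon,1/\delta$ and with the following property.*

*Let $\mathcal X$ be any balanced, consistent training set with $N>0$. Suppose that $f=\mathcal A(\mathcal X,\cdot)$ misclassifies at most a fraction $\mathrm{err}\le1/10$ of each class. Then the ReduNet built on the $mV$ signals $\phi_v(x^k)$, with labels $y^k$, realizes $f$ with defect $\mathrm{err}$.*

If $N<0$, the theorem applies after exchanging the class names. Some condition such as $N\ne0$ is unavoidable. If the two classes have equal first and second moments, every affine lifting gives $s_i^+=s_i^-$, and every layer is the identity. A random bit removes this obstruction.

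Below, the *error* of a classifier is the average of its two class-conditional error probabilities.

**Corollary 3 (One lifting for many learners).** *Fix $s$ randomized learners of size at most $s$, each using $m/4$ samples per class. There is a random lifting with $T,V,L_0$ polynomial in $s,d,m,1/\epsilon,1/\delta$ and with the following property.*

*Take any two distributions on $\{\pm1\}^d$ with disjoint supports. Draw $m/2$ samples from each, and prepend an independent fair bit to every input. With probability at least $1-\delta-m^{-1/2}$, the ReduNet built on all views realizes a classifier with defect zero. Its error exceeds that of the best of the $s$ learned hypotheses by $O\big(\sqrt{\log(s/\delta)/m}\big)$.*

One may take the list to be an initial segment of all programs, with a growing time limit. A single sequence of liftings then eventually competes with every polynomial-time learner, including any network trained by back propagation.

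For example, ReduNet learns parities, which statistical query algorithms cannot learn efficiently (Kearns, 1998). Depth is essential to this, since the first layer's decision is the sign of a quadratic polynomial in $x$.

### 2.3 One View per Sample

The replication of training samples can be removed for a large class of learners.

A *correlational statistical query learner* of size $s$ and tolerance $\tau$ adaptively asks for at most $s$ values $\mathbb E[y\,q(x)]$, each to within $\tau$. Its queries $q$ and its final hypothesis are $\pm1$-valued. They are computed from $x$ and the earlier answers by circuits of size at most $s$. When the input distribution is known and can be sampled, such queries can replace general statistical queries (Bshouty and Feldman, 2002).

**Theorem 4 (No replication).** *For every such learner there are a random lifting and a sample size $m_0$, with $T,V,L_0,m_0$ polynomial in $s,d,1/\tau,1/\epsilon,1/\delta$, for which the following holds.*

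*Let $(x,y)$ have balanced labels and $\mathbb E[yx_1]\ge\tau$. Suppose that the learner has error at most $e_0\le1/20$ for all valid answers. Draw $m\ge m_0$ samples, half from each class, and lift each by one independent, uniformly random view. With probability at least $1-\delta$, the resulting ReduNet realizes a classifier of error at most $e_0+\delta$, with defect $2e_0$.*

## 3 Computation from Class Covariances

### 3.1 Circuits That Poll the Data

Let $\nu$ be a signed measure on $\{\pm1\}^d$, and write $\nu(q)=\sum_x\nu(x)q(x)$. A *polling circuit* is a sequence of nodes $v=1,\dots,n$ with values $\chi_v(x)\in\{\pm1\}$. There are two kinds of nodes.

- A *logic node* has $\chi_v=\operatorname{sign}\big(c_v+\sum_{u\to v}\chi_u\big)$. The sum runs over at most two earlier nodes, and $c_v\in\{0,\pm1,\pm x_1,\dots,\pm x_d\}$. The number of nonzero summands is odd. Some logic nodes are marked as *votes*.
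- A *poll node* has $\chi_v=\operatorname{sign}I_v$, where $I_v=\sum_{u<v,\ u\text{ a vote}}\nu(\chi_u)$. Its *margin* is $|I_v|$.

The last node is an unmarked logic node and gives the output.

Logic nodes compute AND and OR. By carrying each bit together with its negation (Goldschlager, 1977), they simulate any Boolean circuit.

Suppose that $q$ and $-q$ have been computed, and let $J\ge1$ and $k$ be integers. The circuit can then perform the *comparison*

$$\operatorname{sign}\big(J\nu(q)-k\,\nu(x_1)\big).$$

It votes for $J$ copies of $q$ and $|k|$ copies of $-\operatorname{sign}(k)x_1$, and polls. It then casts the opposite votes twice and polls again, which yields the negated answer. Finally it repeats the original votes, which returns the tally to zero. This takes $O(J+|k|)$ nodes.

### 3.2 The Particle System of Weak Signals

When $s_i^\pm$ are small, Proposition 1 gives $\mu_i\approx gD_i$ and $\gamma_i\approx4D_i$. This motivates the following model.

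There are finitely many *particles* $a$, with real weights $w_a$. Each has masses $P_{a,i}(t)\ge0$ on a set of *working frequencies* and on two *outputs* $o^\pm$. Given a horizon $H$, define the fields and scores

$$\Delta_i=\sum_aw_aP_{a,i}\ \ (i\text{ working}),\qquad \Delta_{o^\pm}=\frac{\pm1}{H-t},\qquad \sigma_a=\sum_i\Delta_iP_{a,i}.$$

The last sum includes the outputs.

A *$\zeta$-solution* on $[0,\bar t\,]$, with $\bar t<H$, consists of continuous, piecewise smooth masses and measurable gates $g_a\in[-1,1]$ such that

$$\big|\dot P_{a,i}-g_a\Delta_iP_{a,i}\big|\le\zeta P_{a,i},\qquad g_a=\operatorname{sign}\sigma_a\ \text{ whenever }|\sigma_a|\ge\zeta.\tag{4}$$

For $\zeta=0$, a working field satisfies

$$\frac{d}{dt}\log|\Delta_i|=\sum_aw_ag_aP_{a,i}.$$

Particles whose contributions to $\Delta_i$ nearly cancel can therefore control its growth rate, provided that their gates differ. This is how the lifting prescribes the weights of later layers.

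Appendix A turns a polling circuit into initial conditions for (4). Appendix B shows that ReduNet follows (4) and afterwards converges to an LDR. Appendix C writes learners as polling circuits.

## 4 Conclusions and Discussions

**Forward versus backward learning.** In the setting of Corollary 3, forward construction matches every efficient learner up to polynomial overhead. It also delivers the representation that rate reduction was meant to produce: the classes are orthogonal, no information about the input is lost, and the objective is nearly maximal.

**The role of the lifting.** Even an affine lifting can act as a program. A superpolynomial separation between ReduNet and back propagation in this setting must therefore restrict the lifting or the hyperparameters. The result also limits what a "white box" can mean. Every layer has an explicit interpretation, yet their composition can run an arbitrary circuit.

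**Limitations.** We treat two balanced classes and exact arithmetic. All parameters are polynomially bounded, but the exponents are far from practical. The simulated learner is executed during the forward pass of each signal. We do not claim that $\Delta R$ increases at every layer, or that random filters have the same power as our liftings.

## Appendix A. Properties of the Particle System

**Notations.** Fix a polling circuit with $n$ nodes, and put $H=100(n+1)$. Let $Q\ge H$ be an integer larger than a sufficiently large absolute constant. Set

$$r=Q^{-12},\qquad \kappa=Q^{-C_0},\qquad \xi=\kappa^8,\qquad \zeta=\rho\,\xi^3,$$

where $\rho\in(0,\kappa]$ is arbitrary for now.

We write $O^*(u)$ for a quantity bounded by $Q^Cu$, where $C$ is absolute and does not depend on $C_0$ or $\rho$. The absolute integer $C_0$ is chosen large enough to absorb all such factors.

### A.1 Initial Conditions

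**Slots and pulses.** Give the nodes $1,\dots,n-1$ consecutive time slots starting at $0$. A vote gets a slot of length $1$, and any other node gets a slot of length $r$. Let $\psi_v$ be the symmetric tent function of unit area on slot $v$.

The last slot runs from its start $t_{\rm last}\le n-1$ to $H$. Its pulse is $\psi_n(t)=\min\{1,(t-t_{\rm last})_+\}$.

**Lines.** A *line* $e$ is a pair of working frequencies $e^\pm$. We use the following lines, at most $3n$ in all.

| One line for each | Profile $F_e$ | Bias $c_e(x)$ |
|---|---|---|
| wire $u\to v$ | $r+\psi_u+\psi_v$ | $0$ |
| logic node $v$ | $r+\psi_v$ | $c_v(x)$ |
| poll node $v$ | $r+\psi_v$ | $1/\kappa$ |

Two further working frequencies $0^\pm$ form the *clock*. The target values of the fields are

$$\Delta_{e^\pm}^\star=\pm\xi F_e(t),\qquad \Delta^\star_{0^+}=\kappa^2\exp(t/H),\qquad \Delta^\star_{0^-}=-\kappa^2.$$

There are three kinds of particles. Each starts with mass $\zeta$ on both outputs and has a *side* $j(a)\in\{+,-\}$. Masses that are not mentioned are zero.

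**Readers.** For each $x\in\{\pm1\}^d$ there is a reader with weight $w_x=\kappa\nu(x)/\rho$, possibly zero. Its initial masses are $P_{x,e^\pm}=\rho(1\pm\xi c_e(x))$, and its side is $\chi_n(x)$.

**Pacemakers.** Three particles drive the clock.

| Weight | Mass on $0^+$ | Mass on $0^-$ | Side |
|---|---|---|---|
| $-1$ | $1/(2H)$ | $2/H$ | $-$ |
| $+1$ | $1/(2H)+\kappa^2$ | $0$ | $+$ |
| $+1$ | $0$ | $2/H-\kappa^2$ | $-$ |

**Timers.** For each line put

$$\Phi_e(t)=\int_0^tF_e,\qquad q_e=-\frac{\dot F_e}{2F_e},\qquad h_e=F_e+2\Phi_eq_e.$$

The functions $q_e$ and $h_e$ have supremum and total variation $O^*(1)$, and they are constant after time $n$.

Let $t_k$ run over $\{\kappa,2\kappa,\dots,n,2H\}$. Approximating by step functions on this grid gives coefficients $q_{k,e}$ with

$$\sum_k|q_{k,e}|=O^*(1),\qquad \Big\|q_e-\sum_kq_{k,e}\mathbf 1\{t<t_k\}\Big\|_{L^1[0,H]}=O^*(\kappa).\tag{5}$$

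Choose coefficients $h_{k,e}$ for $h_e$ in the same way.

Add one more time $t_0=-1$, which does not affect the step functions. Choose its coefficients so that

$$\sum_kq_{k,e}=-\xi r(1+\iota_e),\qquad \sum_kh_{k,e}=2r,$$

where $\iota_e=\xi/\kappa$ on poll lines and $\iota_e=0$ otherwise.

For each $k$ and each $w=\pm1$ there is a timer of weight $w$. Its initial masses are

$$P_{e^-}=[wq_{k,e}]_+,\qquad P_{e^+}=[wq_{k,e}]_++\xi[wh_{k,e}]_+,\qquad P_{0^+}=\kappa^4\exp(-t_k/H),\qquad P_{0^-}=\kappa^4.$$

Its side is $-$ if $t_k=2H$, and $+$ otherwise. There are $O^*(1/\kappa)$ timers. Together they contribute $\pm\xi r(1\mp\iota_e)$ to $\Delta_{e^\pm}(0)$ and nothing to $\Delta_{0^\pm}(0)$.

### A.2 Simulation of a Polling Circuit

**Proposition 5.** *Suppose that*

$$\|\nu\|_1\le Q,\qquad |\nu(1)|\le\zeta,\qquad |I_v|\ge1/Q\ \text{ for every poll node.}\tag{6}$$

*In every $\zeta$-solution with the above initial conditions, each working mass stays at most twice its initial value. Moreover, $g_a(t)=j(a)$ for every particle $a$ and all $t\ge H/100$.*

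*Proof.* We use a continuity argument. Work on an initial time interval on which the following hold.

- **(a)** Every working field has the sign of its target and is within a factor $\exp(1/10)$ of it.
- **(b)** For $t\ge H/2$, every particle has at least as much mass on $o^{j(a)}$ as on $o^{-j(a)}$.

Condition (a) holds strictly at time $0$. We prove the conclusions on this interval, together with strict versions of (a) and (b). The interval therefore extends to the whole solution.

By (a) and (4), masses on lines change by a factor $1+O^*(\xi)$, and masses on the clock by a factor $1+O^*(\kappa^2)$. This is the claimed bound on the working masses. Since $\sum_a|w_a|P_{a,i}=O^*(1)$, we also have

$$\frac d{dt}\log|\Delta_i|=\sum_aw_ag_aP_{a,i}+O^*(\xi^2).\tag{7}$$

For $t\le H/2$, the outputs contribute at most $\zeta$ in absolute value to any score. Afterwards, by (b), their contribution is zero or has sign $j(a)$. Whenever we determine a gate below, the working part of the score exceeds $2\zeta$ in absolute value, and after time $H/2$ it has sign $j(a)$. The outputs can thus be ignored in these determinations.

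*Step 1: The clock.* By (a), the pacemakers' gates equal their sides. For the first pacemaker this uses $\exp(1.1)<4\exp(-0.1)$.

The timers have total clock mass $O^*(\kappa^3)$. The right side of (7) is therefore $1/H+O^*(\kappa^2)$ on $0^+$ and $O^*(\kappa^2)$ on $0^-$. Hence $\Delta_{0^\pm}=\Delta^\star_{0^\pm}(1+O^*(\kappa^2))$.

The lines contribute $O^*(\xi)$ to a timer's score, so the working part of that score is

$$\kappa^6\big(\exp((t-t_k)/H)-1+O^*(\kappa^2)\big).$$

The timer's gate is thus $-1$ for $t\le t_k-\kappa$ and $+1$ for $t\ge t_k+\kappa$.

*Step 2: The fields on a line.* Fix a line and drop its index. In this step, errors in derivatives are measured in $L^1$ over the time interval. Put $\Theta_\pm=\int_0^t\Delta_\pm$ and

$$\tilde q=\sum_{\text{timers }(k,w)}w\,\frac{1-g_{k,w}}2\,[wq_k]_+.$$

Define $\tilde h$ likewise. Both functions are $O^*(1)$. By Step 1 and (5), they are within $O^*(\kappa)$ of $q$ and $h$ in $L^1$.

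Write $gP=P-(1-g)P$ for each timer. After time $t_k+\kappa$ the second term vanishes. Before time $t_k-\kappa$, we have $P=P(0)\exp(-\Theta_\pm)(1+O^*(\zeta))$. In the remaining window of length $2\kappa$, the same formula holds with relative error $O^*(\xi)$.

The readers contribute $O^*(\kappa\xi)$ to $\Delta_\pm$. On a poll line this uses that $c$ is constant and $|\nu(1)|\le\zeta$. Thus (7) becomes

$$\begin{aligned}
\tfrac d{dt}\log|\Delta_+|&=\Delta_+-2\exp(-\Theta_+)(\tilde q+\xi\tilde h)+\kappa\sum_x\nu(x)g_x(1+\xi c(x))+O^*(\kappa\xi),\\
\tfrac d{dt}\log|\Delta_-|&=\Delta_--2\exp(-\Theta_-)\,\tilde q+\kappa\sum_x\nu(x)g_x(1-\xi c(x))+O^*(\kappa\xi).
\end{aligned}\tag{8}$$

Both right sides equal $-2q+O^*(\kappa)=\dot F/F+O^*(\kappa)$. The initial values are $\pm\xi r(1+O^*(\kappa))$, and $F(0)=r$. Therefore

$$\Delta_\pm=\pm\xi F\,(1+O^*(\kappa)),\qquad \Theta_\pm=\pm\xi\Phi+O^*(\kappa\xi).\tag{9}$$

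Together with Step 1, this improves (a).

We need the ratio of the two fields more accurately. Put $A=\log(\Delta_+/|\Delta_-|)$. Subtracting the equations in (8) and using (9) gives

$$\dot A=2\xi(F+2\Phi q-h)+2\kappa\xi\sum_x\nu(x)g_xc(x)+O^*(\kappa\xi).$$

The first term vanishes by the definition of $h$. With $I(t)=\int_0^t\sum_x\nu(x)g_x$, we obtain

$$A(t)=A(0)+2\xi I(t)\,\mathbf 1\{\text{poll line}\}+O^*(\kappa\xi).\tag{10}$$

*Step 3: The score of a reader.* Put $B=\log(P_{x,e^+}/P_{x,e^-})$. By (4) and (9),

$$B(t)=B(0)+2\xi\int_0^tg_xF_e+O^*(\kappa\xi).$$

On a poll line, the choice of $\iota_e$ gives $A(0)+B(0)=O^*(\xi^2)$. On any other line,

$$\Delta_\pm(0)=\pm\xi\big(r+\kappa\nu(c_e)\big)+\kappa\nu(1),$$

so $A(0)+B(0)=2\xi c_e(x)+O^*(\xi^2)$.

The line contributes $|\Delta_-|P_{x,e^-}(\exp(A+B)-1)$ to the score. By (9) and (10), the working part of $\sigma_x$ is

$$2\rho\xi^2\Big(\sum_eF_e\,y_e+O^*(\kappa)\Big),\qquad
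y_e(t)=\int_0^tg_xF_e+\begin{cases}I(t)&\text{on a poll line,}\\ c_e(x)&\text{otherwise.}\end{cases}\tag{11}$$

*Step 4: Induction over the nodes.* The *core* of slot $v$ is the interval on which $\psi_v\ge Q^{-6}$. The rest of the slot has length at most $Q^{-6}$, and the integral of $\psi_v$ over it is at most $r$.

We claim that $g_x=\chi_v(x)$ on the core of slot $v$, for all $x$. Assume this for the earlier nodes.

Let $Y_v$ be the sum of $y_e$ over the $k_v$ lines whose profile contains $\psi_v$. Since $|y_e|\le2Q^2$, throughout slot $v$ we have

$$\Big|\sum_eF_ey_e-\psi_vY_v\Big|\le Q^{-9}.$$

Let $t'$ be the start of the core. On a wire $u\to v$, the induction hypothesis gives $|y_e(t')-\chi_u(x)|\le rH+3r$. On the other lines in $Y_v$, the integral in (11) is at most $rH+r$ in absolute value at time $t'$.

If $v$ is a poll node, then $|I(t)-I_v|\le2nQ^{-5}$ throughout its slot. Indeed, the elapsed time outside the cores of votes is at most $nQ^{-6}$.

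Let $S_v(x)$ be the argument of the sign that defines $\chi_v(x)$, so that $|S_v(x)|\ge1/Q$. We have shown that on the core

$$\Big|Y_v(t)-S_v(x)-k_v\int_{t'}^tg_x\psi_v\Big|\le Q^{-3}.$$

As long as $\chi_v(x)Y_v\ge1/(2Q)$, equation (11) forces $g_x=\chi_v(x)$. The integral then has the sign of $S_v(x)$, and so $\chi_v(x)Y_v\ge1/Q-Q^{-3}$. By continuity this persists throughout the core, which proves the claim.

*Step 5: The outputs.* All gates now equal their sides from time $n+1=H/100$ on. Hence, for $t\ge H/4$,

$$j(a)\log\frac{P_{a,o^+}}{P_{a,o^-}}\ge2\log\frac H{H-t}-4\log\frac{100}{99}-2\zeta H>0.$$

This improves (b) and completes the proof. ∎

## Appendix B. ReduNet for a Polling Circuit

### B.1 The Lifting

Assume also that $Q\ge\max\{d,\epsilon^{-2},\delta^{-1}\}$. We add two particles called *seeds*. Seed $j$ has weight $j$ and side $j$. Timers, pacemakers and seeds are the *auxiliary* particles.

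There will be $V_0$ copies of a reader view, one view for each auxiliary particle, and one constant view. Let $V$ be the total. Choose $V_0$ polynomial in $Q$ so that $1-V_0/V\le\delta\epsilon^2/50$, and set $\rho=\kappa/(2V_0)$.

Let $\bar P\ge1$ be a polynomial bound on twice the initial working masses. Put

$$c_1=\frac1{6VQ(1+3Q)^3},\qquad \Lambda=\frac{20Q\bar P^2}{c_1\zeta}.$$

The frequencies of the network are the working frequencies, one *reservoir* frequency, and two *blocks* of $K$ frequencies each. Here $K$ is a multiple of $d$ and a sufficiently large polynomial in $Q$. This determines $T$ and $\beta$. Put

$$c_*=\beta/K\in[2/\epsilon^2,3/\epsilon^2],\qquad \vartheta=\beta^{-1/4},\qquad \theta=\vartheta/\beta.$$

In this appendix, $\tilde O$ hides polynomials in $Q$ that do not depend on $K$. A term $o(1)$ is $\tilde O(\beta^{-c})$ for an absolute $c>0$. A polynomial choice of $K$ makes all such terms as small as needed.

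**Signals.** A particle of Appendix A has energy $\theta P_{a,i}(0)$ at each working frequency and energy $\theta\zeta$ spread evenly over each block. Seed $j$ has energy $\vartheta/(c_*H)$ spread evenly over block $j$. All remaining energy is in the reservoir. The *rest signal* has all its energy there and is fixed by every layer.

Each signal is a combination of unit cosines with nonnegative coefficients, with one exception. For the reader $x$, the coefficients in each block carry the signs $x_1,\dots,x_d$, repeated $K/d$ times.

The reader's component in block $j$ is then a positive multiple of $U^jx$ for a linear isometry $U^j$. This remains true at every layer, because all frequencies of a block receive the same positive multiplier.

**Views.** The reader view, which is $\phi_1$, sends $x$ to the signal of the reader $x$. The view of an auxiliary particle $a$ sends $x$ to the signal of $a$ if $x_1=w_a$, and to the rest signal otherwise. The constant view returns the rest signal.

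In every view, each cosine coefficient depends on at most one bit of $x$. In particular, the reader's reservoir energy is constant. All views are therefore affine on the cube.

**Admissible data.** Consider a balanced list of $M$ labeled signals produced by these views. Let $W_a$ be the number of copies of particle $a$ labeled $+$, minus the number labeled $-$, divided by $M$.

We call the list *admissible with loss* $e'\le1/5$ if the following hold for some $\bar w\in[1/(2VQ),1]$.

- **(A1)** Every auxiliary particle satisfies $|W_a/\bar w-w_a|\le\vartheta$.
- **(A2)** The measure $\nu(x)=W_x/(2V_0\bar w)$ satisfies (6). Note that then $W_x/\bar w=w_x$.
- **(A3)** In each class $j$, at least a fraction $1/(2V)$ of the signals are rest signals, and at least a fraction $1-e'$ are readers of side $j$.

For the rest of this appendix, the training list is admissible. By (A3), at every layer the reservoir satisfies

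$$|\mu_{\rm res}|\le2V/\beta,\qquad |\gamma_{\rm res}|\le(2V/\beta)^2.\tag{12}$$

Test inputs are readers too, so statements about all particles include them.

### B.2 The Network Follows the Particle System

Assign the time $t=\ell\vartheta\bar w$ to the features after $\ell$ layers. Let $\ell_*$ be the last layer with time at most $H-1/\Lambda$.

For particles other than seeds, let $P_{a,i}$ be the energy divided by $\theta$, using the total energy of block $j$ for $o^j$. Interpolate log-linearly between layers. Let $u_j$ be $c_*/\vartheta$ times the block energy of seed $j$.

**Lemma 6.** *Up to layer $\ell_*$, these masses form a $\zeta$-solution, and $u_j=1/(H-t)+\tilde O(\vartheta)$.*

*Proof.* We use induction on the layers. If the claim holds up to the current layer, then Proposition 5 and (4) bound the working masses by $\bar P$ and the output masses by $2\zeta H\Lambda$. Also $1/(2H)\le u_j\le2\Lambda$. All error terms below depend only on these bounds.

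Off the reservoir we have $s_i^\pm=\tilde O(\vartheta)$. Expanding $b$ gives

$$\mu_i=gD_i+\tilde O(\vartheta^2),\qquad \gamma_i=4D_i+\tilde O(\vartheta^2).$$

Since $D_i=\beta\sum_aW_ap_{a,i}$, conditions (A1) and (A2) give

$$D_i=\vartheta\bar w\big(\Delta_i+\tilde O(\vartheta)\big)\ \text{ for working }i,\qquad D_i=\vartheta\bar w\big(ju_j+\tilde O(\vartheta)\big)\ \text{ on block }j.$$

Every signal has energy $\tilde O(\vartheta)$ off the reservoir. By (12), its normalizing factor is $1+\tilde O(\vartheta^2)$. One layer therefore changes $\log p_{a,i}$ by $gD_i+\tilde O(\vartheta^2)$ at each nonzero component off the reservoir.

For seed $j$, the quantity $j\Gamma$ is at least $\vartheta^2$ divided by a polynomial in $Q$. By (2), its gate is exponentially close to $j$. So $1/u_j$ starts at $H$ and decreases by $\vartheta\bar w(1+\tilde O(\vartheta))$ per layer. Summing over the layers gives the formula for $u_j$.

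For any other particle we now have $\Gamma=4\theta\vartheta\bar w(\sigma_a+\tilde O(\vartheta))$, and $\sigma_a$ varies by $\tilde O(\vartheta)$ within a layer. If $|\sigma_a(t)|\ge\zeta$, then $\Gamma$ has the same sign and $|\Gamma|\ge\beta^{-7/4}$. The network's gate is then within $2\exp(-\beta^{1/4})$ of that sign.

Define $g_a(t)$ to be the sign at such times, and the network's gate otherwise. Then (4) holds up to the next layer, because $\tilde O(\vartheta)\le\zeta$. ∎

### B.3 Convergence to Orthogonal Subspaces

The *odds* of a particle of side $j$ are its energy outside block $j$ divided by its energy inside.

**Lemma 7.** *Put $\ell_1=\ell_*+\lceil\sqrt\beta\,\rceil$. For every $\ell\ge\ell_1$, every particle has odds at most $\beta^{-2}(1-c_1/2)^{\ell-\ell_1}$, and its gate is within $2\exp(-\beta^{1/4})$ of its side.*

*Proof.* By Lemma 6 and Proposition 5, the following hold at layer $\ell_*$.

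- A non-seed particle of side $j$ has between $0.97$ and $1.01$ times $\theta\zeta H\Lambda$ energy in block $j$.
- It has energy at most $\theta\zeta$ in block $-j$, and at most $\theta\bar P$ at each working frequency.
- Seed $j$ has energy $(1+o(1))\vartheta\Lambda/c_*$ in block $j$.

Let $D^j$ and $\gamma^j$ be the values of $D_i$ and $\gamma_i$ on block $j$. Let $\mu^j$ be the value of (1) there for $g=j$. Since $s_i^\pm\le c_*$ on a block, $jD^j\ge0$ implies

$$\min\{\mu^j,\,j\gamma^j\}\ge\frac{jD^j}{(1+c_*)^3}.\tag{13}$$

By convexity of $b$, the value of (1) for $g=-j$ is at most $-\mu^j$.

Let $G_j$ be the product of $(1+\mu^j/2)^2$ over the layers applied since $\ell_*$. We prove the following by induction for $\ell_*\le\ell\le\ell_1$.

- **(I1)** Every working energy is at most $3\theta\bar P$.
- **(I2)** $\min\{\mu^j,j\gamma^j\}\ge c_1\min\{1,\vartheta\Lambda G_j\}$.
- **(I3)** Every gate is within $2\exp(-\beta^{1/4})$ of its side.

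Assume these at the earlier layers, and follow each signal from layer $\ell_*$ without normalizing. By (12), its reservoir energy is $1+o(1)$. For a particle of side $j$, the energy $X$ in block $j$ has been multiplied by $(1+o(1))G_j$. Its energy in block $-j$ is at most $(1+o(1))\theta\zeta/G_{-j}$.

*Proof of (I1).* While $\vartheta\Lambda G_j\le1$, condition (I2) shows that $1/G_j$ falls by at least $c_1\vartheta\Lambda/2$ per layer. Afterwards $G_j$ grows by a factor of at least $1+c_1$ per layer. So there are at most $3/(c_1\vartheta\Lambda)$ layers with $G_j<\beta^2$.

A working energy grows by a factor of at most $\exp(3\vartheta\bar P)$ per layer. During those layers it therefore grows by at most $\exp(9\bar P/(c_1\Lambda))\le2$. Later, $X\ge1$ and $X$ grows faster than any working energy.

Thus each working energy is at most $(2+o(1))\theta\bar P\max\{1,X\}$, and the total energy is $(1+o(1))(1+X)$. This proves (I1).

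*Proof of (I2).* The normalized energy of a particle in its own block is $(1+o(1))X/(1+X)$. For non-seed particles of side $j$, these energies agree within a factor of two. Such particles make up at least $4/5$ of class $j$ and at most $1/5$ of class $-j$. Their total contribution to $jD^j$ is therefore nonnegative.

Particles of side $-j$ contribute at least $-2c_*\theta\zeta$. Seed $j$ contributes at least $(1/2-o(1))\bar w\min\{1,\vartheta\Lambda G_j\}$. Hence

$$jD^j\ge\tfrac13\bar w\min\{1,\vartheta\Lambda G_j\},$$

and (13) gives (I2).

*Proof of (I3).* We have $|\gamma_i|\le2\max\{s_i^+,s_i^-\}$. This gives $|\gamma^{-j}|\le3\vartheta\Lambda G_{-j}$, and $|\gamma_i|\le6\vartheta\bar P$ on the at most $Q$ working frequencies.

For a particle of side $j$, add the contributions of its own block, the other block, the working frequencies and the reservoir:

$$j\Gamma\ge\theta\vartheta\Big(\tfrac12c_1\zeta H\Lambda^2-6\zeta\Lambda-18Q\bar P^2-1\Big)\ge\theta\vartheta=\beta^{-3/2}.$$

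The second inequality follows from the choice of $\Lambda$. Now (2) gives (I3), which closes the induction.

During at least the last $\sqrt\beta/2$ of these layers, $X\ge1$ and $X$ outgrows every other component by a factor of at least $1+c_1/2$ per layer. At layer $\ell_1$, all odds are therefore at most $\beta^{-2}$.

Finally, suppose that all odds are at most $\beta^{-2}$ at some layer. Then (A3) gives $jD^j\ge c_*/4\ge1$, so $\mu^j$ and $j\gamma^j$ are at least $c_1$. Every particle of side $j$ has $j\Gamma\ge c_1/2$, which gives the claim on the gates.

For such a particle, $\mu_i\le0$ on block $-j$, and $|\mu_i|\le2V/\beta$ outside the blocks. Its odds thus shrink by a factor of at most $1-c_1/2$. Induction completes the proof. ∎

### B.4 An Upper Bound on Coding Rate Reduction

Put $\Psi(s)=\log(1+s)-\frac12\log(1+2s)$.

**Lemma 8.** *If $\epsilon^2\le1/2$, then $\Delta R_{\max}\le\frac T2\Psi(\epsilon^{-2})$.*

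*Proof.* For positive semidefinite matrices, $\det(I+A+B)\le\det(I+A)\det(I+B)$. Applied to the two class terms, this gives $\Delta R\le\frac12\sum_k\Psi(\lambda_k)$. Here the $\lambda_k$ are the $T$ eigenvalues of $\alpha ZZ^*$, and their mean is $\epsilon^{-2}\ge2$.

The function $\Psi$ is increasing. It is convex on $[0,1/\sqrt2]$ and concave afterwards. The intercept $\Psi(s)-s\Psi'(s)$ increases on the concave part and is positive at $s=2$, since $\Psi(2)>0.29>4/15=2\Psi'(2)$.

The tangent at $\epsilon^{-2}$ therefore lies above $\Psi$ on the concave part and at $0$. By convexity it also lies above $\Psi$ in between. Summing this tangent bound over the eigenvalues proves the lemma. ∎

**Proposition 9.** *If the training list is admissible with loss $e'\le\mathrm{err}+\delta\epsilon^2/25$, then ReduNet realizes $\chi_n$ with defect $\mathrm{err}$. The numbers $T,V,L_0$ are polynomial in $Q$ and do not depend on the list.*

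*Proof.* Since $\bar w\ge1/(2VQ)$, there is a polynomial $L_0\ge\max\{\ell_1,2/c_1\}$ that works for every admissible list. The squared distance from $z_L(x)$ to $U^{\chi_n(x)}x/\sqrt d$ is at most twice the odds of the reader $x$. Lemma 7 thus gives the first two properties.

On block $j$, both $c_*-s_i^j$ and $s_i^{-j}$ lie in $[0,c_*(e'+\beta^{-2})]$. The summand in (3) is always nonnegative, and its partial derivatives in $s_i^\pm$ are bounded by $1/2$. Each of the $2K$ block frequencies therefore contributes at least

$$\Psi(c_*/2)-c_*(e'+\beta^{-2})\ge\Psi(\epsilon^{-2})\big(1-11(e'+\beta^{-2})/\epsilon^2\big).$$

Since $4K/T=1-o(1)$, Lemma 8 gives the third property. ∎

## Appendix C. Proof of Main Results

### C.1 Proof of Theorem 2

Let $n_0=mN$, an integer in $[1,m]$, and put

$$\nu(x)=\frac1{n_0}\sum_{k:\,x^k=x}y^k.$$

Then $\nu(1)=0$ and $\nu(x_1)=1$. By consistency, $\|\nu\|_1=m/n_0$. We build one polling circuit that recovers $\mathcal X$ from any such $\nu$.

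**Exact averages.** Let $J$ be the least power of two above $2m^2$. For a $\pm1$-valued function $q$, compare $J\nu(q)$ with every odd integer $k$ satisfying $|k|\le Jm+1$.

The number $n_0\nu(q)$ is an integer, and $J$ does not divide $kn_0$. Every comparison therefore has margin at least $1/m$.

The answers locate $\nu(q)$ in an interval of length $2/J<m^{-2}$. Such an interval contains at most one rational number with denominator at most $m$. So the circuit obtains $\nu(q)$ exactly. Since $\nu(1)=0$, it also obtains the measure of any set that it can recognize.

**Recovering the sample.** Regard inputs as integers in $[0,2^d)$. A nonzero difference of two inputs has at most $d$ prime factors. Hence one of the first $dm^2$ primes separates all distinct training inputs.

For each of these primes, compute the measure of every residue class, and of its intersection with each set $\{x_l=1\}$. Select a prime with the following two properties.

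1. The sum of the absolute measures of its residue classes is maximal.
2. Each intersection has measure either zero or equal to that of its residue class.

A separating prime qualifies, and it shows that the maximum in the first property is $\|\nu\|_1$. For any qualifying prime, $\nu$ thus has constant sign on each residue class. The second property then forces each residue class to contain at most one atom, and reveals its bits.

This recovers $\nu$, hence $n_0=m/\|\nu\|_1$, and hence $\mathcal X$ with its multiplicities. The circuit ends by evaluating $\mathcal A(\mathcal X,x)$. Its size is polynomial.

**Admissibility.** Take $Q\ge m$ and the lifting of Appendix B. For an auxiliary particle,

$$W_a=\frac1{mV}\sum_ky^k\,\frac{1+w_ax^k_1}2=w_a\frac N{2V}.$$

So (A1) holds exactly with $\bar w=N/(2V)$. Also $W_x=2V_0\bar w\,\nu(x)$, which gives (A2).

The constant view and the reader views give (A3) with $e'=\mathrm{err}+\delta\epsilon^2/50$. Proposition 9 completes the proof. ∎

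### C.2 Proof of Corollary 3

The products $y^kx_1^k$ are independent fair signs, independent of the original inputs. Hence $N\neq0$ with probability at least $1-m^{-1/2}$. Name the classes so that $N>0$.

Apply Theorem 2 to the following learner, whose random choices are drawn once and wired into the circuit. The selection step follows the universal learners of Goldreich and Ron (1997).

1. Remove the first bit, shuffle each class, and split it in half.
2. Run all $s$ learners on the first halves, under both namings of the classes.
3. Select the hypothesis with the least error on the second halves.
4. Override its values on the training inputs by their labels.

Hoeffding's inequality and a union bound over the $2s$ hypotheses give the stated excess error. The override cannot increase the error, because the supports are disjoint. It also makes the training error zero. ∎

### C.3 Proof of Theorem 4

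Here let $N=\mathbb E[yx_1]\in[\tau,1]$, and define $\nu$ by $\nu(q)=\mathbb E[yq(x)]/N$. Let $J$ be a sufficiently large polynomial.

**A circuit with margins.** We use random thresholds, as in the reproducible statistical queries of Impagliazzo et al. (2022). For each query, draw an independent uniform residue modulo $J$ when the circuit is built. Compare $J^2\nu(q)$ with all integers of that residue that have absolute value at most $J^2/\tau+J$. This determines $\nu(q)$ to within $1/J$.

The query depends only on earlier residues, and at most one integer lies at distance less than $1/2$ from $J^2\nu(q)$. So all comparisons for this query have margin at least $1/2$, except with probability at most $1/J$.

Run the learner once for each guess of $N$ on a grid of spacing $\tau^2/2$ in $[\tau,1]$. Answer each query by the guess times the estimate of $\nu(q)$, clipped to $[-1,1]$. For the closest guess, every answer has error at most $\tau/2+1/J\le\tau$.

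Among the resulting hypotheses, output the one with the largest estimated value of $\nu$. Its error is at most $e_0+1/J$. By a union bound, all margins are at least $1/2$ with probability at least $1-\delta/2$. Fix such a circuit.

**Admissibility.** Take $Q\ge2/\tau$ and $\bar w=N/(2V)$. The lifting does not depend on $m$.

With random views, $\mathbb EW_a=\bar ww_a$ for every auxiliary particle. The empirical measure $\hat\nu(x)=W_x/(2V_0\bar w)$ has mean $\nu$ and total variation at most $2/\tau$.

Apply Hoeffding's inequality to the auxiliary weights, to $\hat\nu(1)$, to the $n$ values $\hat\nu(\chi_v)$, and to the fractions in (A3). These are polynomially many averages of fixed functions. For a polynomial $m_0$, the following therefore hold with probability at least $1-\delta/2$.

- Condition (A1) holds, and $|\hat\nu(1)|\le\zeta$.
- $|\hat\nu(\chi_v)-\nu(\chi_v)|\le1/(4n)$ for every node $v$.
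- Condition (A3) holds for the classifier $\chi_n$, with $e'=2e_0+\delta\epsilon^2/25$.

By induction over the nodes, the circuit has the same values under $\hat\nu$ as under $\nu$, with margins at least $1/4$. So (A2) holds as well, and Proposition 9 completes the proof. ∎
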